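# When and Why Is a Gittins Index Threshold Optimal for Single-source Feature Scheduling?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shisher and Sun studied a transmitter that selects features from a buffer for a remote predictor, whose error is a bounded and possibly non-monotonic function of the Age of Information (AoI). Transmission times are i.i.d. with finite mean. Their main scheduling theorem says that it is optimal to keep one buffer position and to transmit when a Gittins index reaches a threshold. The threshold is defined as the root of a scalar equation, and it equals the minimum average error. We give a short, self-contained proof that uses no dynamic programming. Under the original hypotheses, it yields every conclusion of the theorem whenever the root exists, as the original statement presupposes. We also show that the root can fail to exist, and we give a necessary and sufficient condition for its existence.

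**Index Terms**—Age of Information, remote inference, scheduling, Gittins index, buffer management.

## I. Introduction

A remote predictor works with features that have aged on their way from a sensor. Shisher and Sun [1] showed that its error need not increase with that age, so an older feature can be the better one to send. They introduced the "selection-from-buffer" model and described an optimal single-source scheduler for it [1, Theorems 4 and 5]. This two-part result, whose method also underlies their multi-source policy, is the theorem that we reprove. Our contributions are as follows:

- We derive the optimal submission times, the optimal buffer position, the optimal value, and the uniqueness of the threshold from two elementary lemmas (Theorems 1 and 2). The first lemma says that the index rule stops at a minimum of one explicit sequence. The second adds up costs over delivery cycles. Neither relies on an outside theorem.

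- The statement in [1] takes for granted that its threshold equation has a root. This does not follow from its hypotheses of bounded error and i.i.d. transmission times with finite mean (Example 1). We determine exactly when the root exists under these hypotheses (Theorem 3). Our formulas for the optimal values hold whether or not it exists.

### A. Related Works

The proof in [1] starts from an average-cost Bellman equation on a countable state space, whose validity is quoted from dynamic programming theory. It then draws on a fractional programming lemma and a concavity property from [2], and on a renewal calculation from [3]. A second Bellman equation handles the buffer position. The journal version [4] and the extension to two-way delay [5] use semi-Markov decision processes. The one-cycle minimization in our Lemma 1 also occurs inside the Bellman equations of [1], [5]. Our proof connects it directly to the time average. Consequently, no relative value function is needed, and neither uniqueness nor the buffer position requires an argument of its own.

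The tools that we use are classical. Replacing a ratio by a parametrized difference is Dinkelbach's method [6]. It was applied to replacement times in [7] and to waiting times for updates in, e.g., [3], [8]. Reading a deterministic index as an extremal chord slope is standard in Gittins index theory [9]. The summation in Lemma 2 is the argument behind Wald's identity [10].

The closest reductions to a single cycle that we know are those of Sun and Cyr [3] and Neely [11]. The former assumes a non-decreasing penalty and restricts the competing policies to regenerative ones. The latter averages over frames and assumes uniform moment bounds on their lengths. We avoid these restrictions by making a competing policy stop waiting at the end of the horizon. Finally, Tripathi and Modiano [12] observed, in a model with a transmission charge, that permanent silence can be optimal for a bounded penalty. The same phenomenon drives Example 1.

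## II. Single-source Scheduling

### A. System Model

We use the discrete-time model of [1]. Feature $i=0,1,\ldots$ is taken from buffer position $b_i\in\mathcal B=\{0,\ldots,B-1\}$. It is submitted in slot $S_i$ and delivered in slot $D_i=S_i+T_i$, where $S_0=0$ and $S_{i+1}\ge D_i$. The transmission times $T_i$ are positive integers. The AoI is

$$\Delta(t)=t-S_i+b_i,\qquad D_i\le t<D_{i+1},\tag{1}$$

and its values before $D_0$ will not matter. The inference error in slot $t$ is $p(\Delta(t))$.

A policy is *causal* if $(S_i,b_i)$ is a function of the history $H_i=(R,T_0,\ldots,T_{i-1})$, where $R$ is private randomness independent of the transmission times. The policy chooses $b_0$ as well, so a fixed position $b$ includes $b_0=b$, as in the proof in [1]. A policy may also stop transmitting, in which case its remaining $S_i$ are infinite.

*Remark.* In [1], the AoI is first defined through the freshest delivered feature, and (1) is then used in the proofs. Our results hold for both definitions, which agree when $b_i$ is constant. Under the first definition, sending a feature no fresher than the receiver's amounts to idling for an independent random time, and a causal policy can simulate this with $R$.

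### B. Scheduling Problem

The average error of a policy over $n$ slots is

$$A_n=\frac1n\,\mathbb E\left[\sum_{t=0}^{n-1}p(\Delta(t))\right].$$

Let $\Pi$ be the set of causal policies, and let $\Pi_b$ contain those with $b_i=b$ for all $i$. The fixed-position problem and the full problem are

$$\bar p_b=\inf_{\Pi_b}\ \limsup_{n\to\infty}A_n,\tag{2}$$

$$\bar p_{\rm opt}=\inf_{\Pi}\ \limsup_{n\to\infty}A_n.\tag{3}$$

### C. Optimal Scheduling

The Gittins index of [1] is

$$\gamma(\delta)=\inf_{\tau\in\{1,2,\ldots\}}\frac1\tau\sum_{k=0}^{\tau-1}\mathbb E[p(\delta+k+T_1)].\tag{4}$$

The *threshold policy* $\pi(b,\beta)$ always uses position $b$ and submits at the times

$$S_{i+1}=\min\{t\ge D_i:\gamma(\Delta(t))\ge\beta\},\tag{5}$$

with $\min\emptyset=\infty$. The threshold in [1] is the root $\beta$ of

$$\mathbb E\left[\sum_{t=D_0}^{D_1-1}p(\Delta(t))\right]-\beta\,\mathbb E[D_1-D_0]=0,\tag{6}$$

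where the expectations are taken under $\pi(b,\beta)$. A *root* is a value of $\beta$ for which both expectations are finite and (6) holds. Any other cycle $[D_i,D_{i+1})$ gives the same equation.

A *waiting rule* is a function $z$ from the support of $T_0$ to $\{0,1,\ldots\}$ with $\mathbb E[z(T_0)]<\infty$. The *stationary policy* $(b,z)$ uses $b_i=b$ and $S_{i+1}=D_i+z(T_i)$. Define its ratio of cycle cost to cycle length, and the infimum of these ratios, by

$$r_b(z)=\frac{\mathbb E\left[\sum_{k=T_0}^{T_0+z(T_0)+T_1-1}p(b+k)\right]}{\mathbb E[z(T_0)+T_1]},\qquad \beta_b=\inf_z r_b(z).\tag{7}$$

**Theorem 1.** *If $|p(\delta)|\le M$ for all $\delta$ and the $T_i$ are i.i.d. with finite mean, then the following hold for every $b\in\mathcal B$:*

*(a) The optimal value of (2) is $\bar p_b=\beta_b$.*

*(b) If (6) has a root, then that root is unique and equals $\beta_b$. The policy $\pi(b,\beta_b)$ is then optimal for (2), and under this policy*

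$$\bar p_b=\frac{\mathbb E\left[\sum_{t=D_i}^{D_{i+1}-1}p(\Delta(t))\right]}{\mathbb E[D_{i+1}-D_i]}.\tag{8}$$

*Proof.* See Appendix C, which uses the lemmas in Appendices A and B.

The next theorem shows that varying the buffer position brings no further gain.

**Theorem 2.** *Under the conditions of Theorem 1, let $b^*$ minimize $\beta_b$ over $\mathcal B$. Then:*

*(a) The optimal value of (3) is $\bar p_{\rm opt}=\beta_{b^*}$.*

*(b) If (6) has a root for $b=b^*$, then $\pi(b^*,\bar p_{\rm opt})$ is optimal for (3).*

*Proof.* See Appendix C.

Whenever the thresholds in [1, Theorems 4 and 5] are defined, Theorems 1 and 2 give all the conclusions stated there. The competing policies may be randomized and history-dependent, and their waiting times may have infinite mean.

## III. Existence of the Threshold

The existence of a root cannot be deduced from the conditions of Theorem 1.

**Example 1.** Let $B=1$ and $T_i\equiv1$. Let $p(1)=1$ and $p(\delta)=0$ for $\delta\ne1$. Then $\gamma(\delta)=0$ for all $\delta\ge1$. For $\beta\le0$, the threshold policy never waits, and the left side of (6) is $1-\beta>0$. For $\beta>0$, it waits forever. Hence (6) has no root.

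Using the optimal value as the threshold does not help. Waiting $z$ slots gives the ratio $1/(z+1)$, so $\bar p_{\rm opt}=0$, whereas $\pi(0,0)$ has average error $1$.

In this example, permanent silence beats every waiting rule. This is the only obstruction, provided that the error of silence is measured by

$$p_\infty=\liminf_{n\to\infty}\frac1n\sum_{k=0}^{n-1}p(k).$$

**Theorem 3.** *Under the conditions of Theorem 1, equation (6) has a root for position $b$ if and only if $r_b(z)\le p_\infty$ for some waiting rule $z$.*

*Proof.* See Appendix D.

In particular, the root exists if $\bar p_b<p_\infty$, so Theorem 2(b) applies whenever $\bar p_{\rm opt}<p_\infty$. The root also exists for every bounded non-decreasing $p$, since then $p(\delta)\le p_\infty$ for all $\delta$.

## IV. Conclusions

For bounded errors and i.i.d. transmission times with finite mean, the optimal average error is the infimum of the one-cycle ratios. If the threshold equation has a root, the Gittins index rule attains this infimum, because it stops at a minimum of the expected cumulative excess error. The root is missing only when every waiting rule has a ratio above $p_\infty$.

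## V. Appendix

The conditions of Theorem 1 are assumed throughout. The expected excess of one cycle over the level $\beta$ is

$$J_b(z,\beta)=\mathbb E\left[\sum_{k=T_0}^{T_0+z(T_0)+T_1-1}\big(p(b+k)-\beta\big)\right]=\big(r_b(z)-\beta\big)\,\mathbb E[z(T_0)+T_1].\tag{9}$$

Thus $J_b(z,\beta)$ has the sign of $r_b(z)-\beta$. For a fixed $b$, the policy $\pi(b,\beta)$ follows a transmission of length $s$ by the wait

$$z_\beta(s)=\min\{w\ge0:\gamma(s+b+w)\ge\beta\}.$$

So $\beta$ is a root of (6) exactly when $z_\beta$ is a waiting rule and $J_b(z_\beta,\beta)=0$.

### A. Minimization over One Cycle

**Lemma 1.** *If $z_\beta$ is a waiting rule, then it minimizes $J_b(\cdot,\beta)$ over all waiting rules.*

*Proof.* For integers $x\ge0$, let

$$F(x)=\mathbb E\left[\sum_{k=0}^{x+T_1-1}\big(p(k)-\beta\big)\right].$$

Since $T_0$ and $T_1$ are i.i.d.,

$$J_b(z,\beta)=\mathbb E\big[F(T_0+b+z(T_0))\big]-F(b).\tag{10}$$

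Also, $F(\delta+\tau)-F(\delta)=\sum_{k=0}^{\tau-1}\big(\mathbb E[p(\delta+k+T_1)]-\beta\big)$. Hence (4) gives

$$\gamma(\delta)\ge\beta\iff F(\delta)\le F(x)\ \text{ for all }x\ge\delta.\tag{11}$$

Fix $s$ in the support of $T_0$. The point $x^*=s+b+z_\beta(s)$ is the first in $\{x\ge s+b\}$ whose index is at least $\beta$. By (11), no later point has a smaller value of $F$. So $F$ attains its minimum on $\{x\ge s+b\}$ at some $y\le x^*$. By (11) again, $\gamma(y)\ge\beta$, and therefore $y=x^*$. Thus $z_\beta$ minimizes the integrand in (10) for every value of $T_0$. ∎

### B. From Cycles to Time Averages

**Lemma 2.** *(a) Under a stationary policy $(b,z)$, we have $A_n\to r_b(z)$.*

*(b) Under a causal policy whose positions all lie in $\mathcal B'\subseteq\mathcal B$, we have $\liminf_n A_n\ge\min_{b\in\mathcal B'}\beta_b$.*

*Proof.* Set $\beta=r_b(z)$ in case (a) and $\beta=\min_{b\in\mathcal B'}\beta_b$ in case (b). Fix $n\ge1$. In case (b), alter the policy so that, from slot $n$ on, it submits from position $b_0$ whenever the channel is idle. This leaves $A_n$ unchanged and makes every wait at most $n$.

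Once $H_i$ is given, the wait $S_{i+1}-D_i$ is a function $z_i$ of $T_i$ alone, and $z_i$ is a waiting rule. Since $(T_i,T_{i+1})$ is independent of $H_i$,

$$\mathbb E\left[\sum_{t=D_i}^{D_{i+1}-1}\big(p(\Delta(t))-\beta\big)\,\middle|\,H_i\right]=J_{b_i}(z_i,\beta).$$

Let $N=\min\{i:S_i\ge n\}$, so that $1\le N\le n$. The event $\{i<N\}=\{S_i<n\}$ is determined by $H_i$. Therefore

$$\mathbb E\left[\sum_{t=D_0}^{D_N-1}\big(p(\Delta(t))-\beta\big)\right]=\sum_{i=0}^{n-1}\mathbb E\big[\mathbf 1_{\{S_i<n\}}\,J_{b_i}(z_i,\beta)\big].\tag{12}$$

By (9), the right side is zero in case (a) and non-negative in case (b). The left side differs from $n(A_n-\beta)$ by at most $(M+|\beta|)\,\mathbb E[T_0+D_N-n]$. It remains to show that $\mathbb E[D_N-n]=o(n)$.

Put $W_i=T_i+z(T_i)+T_{i+1}$, taking $z\equiv0$ in case (b). In both cases, either $S_N=n$ or $S_N=D_{N-1}+z(T_{N-1})$. Since $S_{N-1}<n$, it follows that

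$$D_N-n\le W_{N-1}\le\sqrt n+\sum_{i=0}^{n-1}(W_i-\sqrt n)^+.$$

The $W_i$ share one distribution, which has finite mean and does not depend on $n$. Hence

$$\mathbb E[D_N-n]\le\sqrt n+n\,\mathbb E\big[(W_0-\sqrt n)^+\big]=o(n).\qquad∎$$

### C. Proof of Theorems 1 and 2

Lemma 2(a) gives $\bar p_b\le\beta_b$ and $\bar p_{\rm opt}\le\min_b\beta_b$. Lemma 2(b), with $\mathcal B'=\{b\}$ and $\mathcal B'=\mathcal B$, gives the reverse inequalities. This proves part (a) of both theorems.

Let $\beta$ be a root of (6). By Lemma 1, $J_b(z,\beta)\ge J_b(z_\beta,\beta)=0$ for every waiting rule $z$. By (9), this means that

$$r_b(z)\ge\beta=r_b(z_\beta).$$

Hence $\beta=\beta_b$, which proves uniqueness and (8). By Lemma 2(a), the policy $\pi(b,\beta_b)$ has average error $\beta_b$. It is therefore optimal for (2), and also for (3) when $b=b^*$. ∎

### D. Proof of Theorem 3

*Necessity.* The policy in $\Pi_b$ that sends nothing after feature $0$ has $\Delta(t)=t+b$ for $t\ge T_0$. Its total error $nA_n$ is within $2M(\mathbb E[T_0]+b)$ of $\sum_{k<n}p(k)$, so $\liminf_nA_n=p_\infty$. Lemma 2(b) gives $\beta_b\le p_\infty$. If (6) has a root, then $r_b(z_{\beta_b})=\beta_b\le p_\infty$ by Appendix C.

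*Sufficiency.* Suppose that $r_b(z)\le p_\infty$. Since $\beta_b\le r_b(z)$, at least one of the following cases occurs.

*Case 1: $r_b(z)=\beta_b$.* Take $\beta=\beta_b$. Then $z$ minimizes $J_b(\cdot,\beta)$, with value $0$. In particular, increasing a single value $z(s)$ cannot lower (10). By (11), $\gamma(s+b+z(s))\ge\beta$ for every $s$ in the support of $T_0$. Thus $z_\beta\le z$, so $z_\beta$ is a waiting rule. Lemma 1 now gives $J_b(z_\beta,\beta)=0$.

*Case 2: $\beta_b<p_\infty$.* We first show that $z_\beta$ is a waiting rule for every $\beta<p_\infty$. By the definition of $p_\infty$, there are $\varepsilon>0$ and $K<\infty$ with $\sum_{k<m}(p(k)-\beta)\ge\varepsilon m-K$ for all $m\ge0$. Hence $F(x)\ge\varepsilon x-K$, and $F$ has a minimizer $y$ on $\{x\ge s+b\}$. This point satisfies

$$\varepsilon y-K\le F(s+b)\le(M+|\beta|)\big(s+b+\mathbb E[T_1]\big).$$

By (11), $z_\beta(s)\le y$. So $z_\beta(s)$ grows at most linearly in $s$, and $\mathbb E[z_\beta(T_0)]<\infty$.

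Now let $\beta_b<\beta<p_\infty$. Some waiting rule has ratio below $\beta$, so Lemma 1 gives $J_b(z_\beta,\beta)<0$, that is, $r_b(z_\beta)<\beta$. Applying (9) and Lemma 1 at the level $\beta_b$, we obtain

$$0\le J_b(z_{\beta_b},\beta_b)\le J_b(z_\beta,\beta_b)\le(\beta-\beta_b)\,\mathbb E[z_\beta(T_0)+T_1].$$

Lowering the threshold cannot lengthen a wait, so the right side tends to $0$ as $\beta\downarrow\beta_b$. Hence $J_b(z_{\beta_b},\beta_b)=0$, and $\beta_b$ is a root of (6). ∎
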